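# Bayes Factors for Several Populations Under Adaptive Allocation: Worst-Case Error and the Optimal Complexity Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes factors are recommended for sequential studies because their value does not depend on the sampling plan. With several groups, a plan also decides which group is sampled next. We determine what this freedom costs. For the default Bayes factor for the equality of $K$ normal variances, the largest null probability of ever reaching $t$ is not $1/t$ but $(\log t)^{1/2+o(1)}/t$. For $K\ge3$, heavier-tailed Dirichlet priors give a strictly larger exponent. We then show that no method escapes the underlying cost. Consider a smooth multi-group exponential family model with $d$ parameters under the alternative and $d_0$ under the null. Any measure of evidence that is valid under all plans must pay the complexity penalty $\frac12(d-d_0+\rho)\log n$, where $\rho$ counts the directions in which the allocation can move the best-fitting null parameter. This penalty is attained up to an additive constant, and the same coefficient gives the optimal second-order term for sequential tests. For variances we give an explicit statistic that is valid under all plans and has the optimal coefficient.

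## 1 Introduction

Studies that compare several groups often choose the group sizes as the data come in. A clinical trial may send more patients to a promising treatment. A laboratory may take more readings from an instrument that looks imprecise. An analyst who receives such data may not know which rule was followed.

Dablander et al. (2020) developed a default Bayes factor for the equality of $K$ normal variances, and named sequential sampling as one reason to use it. They also required sensible behavior when one group grows while the others stay fixed, in the form of limit and across-sample consistency. Together, these two ideas raise a question. Can the evidence be trusted when the experimenter chooses each group size after looking at the data?

The answer is known to be yes for plans that respect the invariances of the problem. A Bayes factor with right Haar priors is then a martingale under the null, so it reaches $t$ with probability at most $1/t$ (Hendriksen et al., 2021; Pérez-Ortiz et al., 2024). For allocation between two normal means, the role of invariance goes back to Robbins and Siegmund (1974); see Jennison et al. (1982) for more populations. Many plans are not invariant, however, for instance those that compare a variance with a tolerance. Pérez-Ortiz et al. (2024) showed that non-invariant stopping can raise the null expectation above one. Corenflos (2026) showed in a Gaussian location problem that protection against such stopping costs a multiple of $\log\log n$. For a classical test, Graf and Bauer (2011) computed the error inflation caused by adapting sample size and allocation at an interim look.

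Other methods are valid under every plan. These include universal inference (Wasserman et al., 2020) and the mixture martingales of Kaufmann and Koolen (2021), and Sandoval et al. (2026) study first-order optimality in this setting. Universal inference with a mixture numerator subtracts $\frac d2\log n$ from the log likelihood ratio, whereas a Bayes factor subtracts only $\frac{d-d_0}2\log n$ (Schwarz, 1978). To our knowledge, the smallest penalty compatible with arbitrary allocation has not been identified.

We show that it is $\frac12(d-d_0+\rho)\log n$ for an explicit rank $\rho$. For $K$ variances the optimal coefficient is $K/2$, compared with $(K-1)/2$ for the default Bayes factor and $K$ for universal inference. A single interim look, with the total sample size fixed, already forces this penalty.

Section 2 defines sampling plans and recalls the default Bayes factor. Section 3 gives its worst-case error. Section 4 contains the general theorem, and Section 5 treats special cases and a modification of the default. Section 6 concludes. The proofs of all theorems are in the appendices.

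## 2 The Default Bayes Factor Under Adaptive Allocation

### 2.1 Notation and Problem Setup

There are $K\ge2$ independent groups, each supplying independent and identically distributed observations. At each step, a *plan* selects a group to sample or decides to stop, using the past data and independent randomization. The history $h^n$ lists the first $n$ group labels and outcomes, and $n_j$ is the number of observations from group $j$.

A *statistic* is a nonnegative function of the history. Like a Bayes factor, it is computed without knowing the plan. We call a statistic $E$ *design-proof* if its expectation at termination is at most one, for every null distribution and every plan of bounded length. This is the e-process property, with allocation included among the experimenter's choices. Stopping at the first crossing shows that a design-proof statistic ever reaches $t$ with null probability at most $1/t$.

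The letters $c,C$ denote positive constants that may change from line to line. In results about variances they depend only on $K$ and the hyperparameter $u$ below. A subscript $+$ denotes a sum over groups.

### 2.2 The Bayes Factor for $K$ Variances

Let group $j$ be $\mathcal N(\mu_j,\sigma_j^2)$, and let $\mathcal H_0$ state that all $\sigma_j$ are equal. Write $\nu_j=\max(n_j-1,0)$, and let $s_j^2$ be the sample variance. For a reference value $\sigma$, put

$$S_j=\nu_js_j^2/\sigma^2,\qquad H_j(y)=\exp\{\nu_jy/2-(e^y-1)S_j/2\}.$$

Thus $H_j(y)$ is the likelihood ratio of variance $\sigma^2e^{-y}$ against $\sigma^2$, after the mean has been integrated out. When $\nu_j=0$, we set $S_j=0$.

Dablander et al. (2020) use right Haar priors for the means and the average precision, and a Dirichlet$(u,\dots,u)$ prior for the relative precisions. In log precisions, their Bayes factor is

$$\mathrm{BF}_{10}=\frac{I_1}{I_0}=\frac{\int_{\mathbb R^K}\prod_jH_j(y_j)\,g(\boldsymbol y)\,d\boldsymbol y}{\int_{\mathbb R}\prod_jH_j(a)\,da},\qquad g(\boldsymbol y)=\frac{\Gamma(Ku)}{\Gamma(u)^K}\frac{e^{uy_+}}{(\sum_je^{y_j})^{Ku}},\tag{1}$$

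with value one if $\nu_+=0$. It does not depend on $\sigma$. Integrating out a coordinate of $g$ gives the same function for $K-1$ groups, so groups with $\nu_j=0$ drop out. For fixed sample sizes, (1) is the likelihood ratio of the ratios of the $S_j$ and therefore has null expectation one. The default choice is $u=1/2$.

Their across-sample limit for two groups is the one-sample Bayes factor

$$\mathrm{BF}^{[1]}_j(\sigma;u_1,u_2)=\int H_j(y)\,g_{u_1,u_2}(y)\,dy,\qquad g_{u_1,u_2}(y)=\frac{e^{u_1y}(1+e^y)^{-u_1-u_2}}{\mathcal B(u_1,u_2)}.\tag{2}$$

They express it in closed form through Tricomi's function.

## 3 Properties of the Default Bayes Factor

Let $\alpha_u(t)$ be the supremum, over all plans and all null distributions, of the probability that $\mathrm{BF}_{10}$ ever reaches $t$.

### 3.1 Worst-Case Error

**Theorem 3.1 (Worst-case error).** Let $K\ge2$.

(a) For every $u>0$ and all large $t$, we have $\alpha_u(t)\ge c\sqrt{\log t}/t$. For all large $N$, there is also a plan with exactly $N$ observations under which $\mathrm{BF}_{10}$ has null expectation at least $c\sqrt N$.

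(b) For every $u\ge1/2$ and all large $t$,
$$\alpha_u(t)\le C\,\frac{\sqrt{\log t}\,(\log\log t)^{3K}}{t}.\qquad\diamond$$

*Proof.* See Appendices B.1 and B.3.

The plan in (a) is simple. *Sample group 1 if the pooled variance exceeds a benchmark, and group 2 otherwise.* The inflation occurs when the common variance equals the benchmark.

The reason is as follows. Under a fixed allocation, the alternatives whose pooled variance equals the benchmark form a hypersurface. Under this plan they fill an open set, and the additional dimension contributes a factor $\sqrt N$.

Part (b) shows that no plan does substantially worse. In particular, $\alpha_u(t)\to0$, so the experimenter cannot sample to a foregone conclusion. To handle groups of very different sizes, the proof uses a finite-sample form of across-sample consistency.

### 3.2 The Choice of Hyperparameter

Dablander et al. (2020) require $u\le1/2$ for information consistency. Adaptive allocation supplies a constraint in the opposite direction.

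**Theorem 3.2 (Heavier tails).** If $K\ge3$ and $0<u<1/2$, then for all large $t$,
$$\alpha_u(t)\ge c\,(\log t)^{\frac12+\frac{1-2u}8}/t.\qquad\diamond$$

*Proof.* See Appendix B.2.

For $K\ge3$, therefore, $u=1/2$ is the only value that meets their requirement and also attains the smallest possible power of $\log t$.

## 4 The Optimal Penalty for $K$ Groups

### 4.1 The Steering Rank

Let the observations in group $j$ follow a minimal exponential family with an open natural parameter space and sufficient statistic $T_j$. The natural parameters are $\beta_j(\theta)$ under the alternative and $\gamma_j(\eta)$ under the null. Here $\theta$ and $\eta$ range over open subsets of $\mathbb R^d$ and $\mathbb R^{d_0}$. These maps are smooth, and $\theta\mapsto(\beta_1(\theta),\dots,\beta_K(\theta))$ is an immersion. Write $q_\theta(h^n)$ and $p_\eta(h^n)$ for the products of the outcome densities.

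For allocation proportions $w$ in the interior of the simplex, let

$$D(\theta,w,\eta)=\sum_jw_j\,\mathrm{KL}_j(\theta,\eta),$$

where $\mathrm{KL}_j$ is the Kullback–Leibler divergence in group $j$. We use $K-1$ coordinates for $w$. A point $(\theta_0,w_0)$ is *regular* if, on a neighborhood of it, there is a smooth null parameter $G=G(\theta,w)$ with the following properties.

- **(R1)** $D(\theta,w,G)>0$, and $D(\theta,w,\eta)-D(\theta,w,G)\ge c\min\{1,|\eta-G|^2\}$ for all $\eta$.
- **(R2)** $\partial G/\partial\theta$ has rank $d_0$, and $\partial G/\partial w$ has constant rank $\rho$.

We call $\rho$ the *steering rank* and define

$$d^*=d-d_0+\rho.\tag{3}$$

Differentiating the stationarity condition for $G$ shows that $\rho$ is the dimension of the span of the $K$ vectors $\nabla_\eta\mathrm{KL}_j(\theta,G)$. Hence $\rho\le\min(K-1,d_0)$. Geometrically, $d^*$ is the local dimension of the set of alternatives for which some allocation makes a given $\eta$ the best-fitting null parameter.

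### 4.2 The Reference Experiment

We measure performance in an experiment that is not adaptive. Fix a small closed box $V=U\times W$ centered at a regular point, and let $\varepsilon=\frac12\min_{w\in W}\min_jw_j$. Given $N$, the *schedule* for $w$ first takes $\lfloor\varepsilon N\rfloor$ observations from each group. It then always samples the first group that maximizes $w_jn-n_j$. For $n\ge N$, no $n_j$ exceeds $w_jn+1$, and so $|n_j-w_jn|\le K$.

The *reference experiment* $\mathbb Q_N$ draws $(\theta,w)$ uniformly from $V$ and runs this schedule under $\theta$. Drawing $(\theta,w)$ at random prevents a statistic from being tuned to one alternative or one allocation. Our benchmark is the oracle log likelihood ratio

$$R_n=\log q_\theta(h^n)-\log p_{G(\theta,w)}(h^n).$$

It differs from the maximized log likelihood ratio by $O_P(1)$ when $\theta$ is restricted to $U$ (Lemma C.1).

### 4.3 Matching Bounds

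In this subsection and the next, $V$ is any sufficiently small box around a regular point. Constants may depend on the model, on $V$, and on the numbers $b\ge1$ and $\delta>0$.

**Theorem 4.1 (Necessary penalty).** There is a constant $C$ such that, for all large $N$ and every design-proof statistic $E$,

$$\mathbb Q_N\Big(\log E(h^n)\le R_n-\tfrac{d^*}2\log n+C\ \text{ for all }n\in[N,bN]\Big)\ge1-\delta.$$

For $b=1$, it suffices that $E$ have null expectation at most one under plans with exactly $N$ observations and one interim look. $\diamond$

*Proof.* See Appendix C.2.

**Theorem 4.2 (Attainable penalty).** There are design-proof statistics $E^{(N)}$ and $E$, and a constant $C$, with the following property. For all large $N$, with $\mathbb Q_N$-probability at least $1-\delta$, every $n\in[N,bN]$ satisfies

$$\log E^{(N)}(h^n)\ge R_n-\tfrac{d^*}2\log n-C,$$
$$\log E(h^n)\ge R_n-\tfrac{d^*}2\log n-2\log\log n-C.$$

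The statistic $E$ can be chosen independently of $N$ and of the regular point. $\diamond$

*Proof.* See Appendix C.3.

The proof of Theorem 4.1 uses mixtures of null distributions, each run under its own plan. This adapts the mixtures of stopped null distributions of Koolen and Grünwald (2022), also used by Corenflos (2026). Averaging over the alternative follows Rissanen (1984). Theorem 4.2 uses an infimum of mixture martingales, a standard way to build e-processes (Ramdas et al., 2020). The new ingredients are a plan that steers the fitted null parameter and a matching prior on the alternatives that can be steered to it.

### 4.4 Consequences for Bayes Factors and Tests

**Corollary 4.3 (Bayes factors).** Suppose a Bayes factor obeys Schwarz's expansion
$$\log\mathrm{BF}=R_N-\tfrac{d-d_0}2\log N+O_P(1)$$
under $\mathbb Q_N$. Then its worst-case null expectation, over plans with $N$ observations and one interim look, is at least $cN^{\rho/2}$ for all large $N$. $\diamond$

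*Proof.* If the worst-case expectation is finite, divide by it and apply Theorem 4.1 with $b=1$. ∎

The penalty also applies to tests that make no use of evidence measures. A sequential test is a rule that decides, from the history, whether rejection has occurred. Let $L=\log(1/\alpha)$, and let $\tau(x)$ be the first $n$ with $R_n\ge x$.

**Corollary 4.4 (Sequential tests).** Let $N=\lfloor c_0L\rfloor$ for a sufficiently small $c_0>0$. There is a constant $C$ such that, for all small $\alpha$, the following statements hold.

(a) Any test that has level $\alpha$ under all plans rejects no earlier than $\tau(L+\frac{d^*}2\log L-C)$, with $\mathbb Q_N$-probability at least $1-\delta$.

(b) Some such test rejects no later than $\tau(L+\frac{d^*}2\log L+C)$, with $\mathbb Q_N$-probability at least $1-\delta$. $\diamond$

*Proof.* See Appendix C.4.

For a single population and a simple null, second-order results of this kind go back to Pollak (1978).

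## 5 Special Cases and a Modification of the Default

### 5.1 Common Testing Problems

In each problem below, the null is a linear family in the natural parameters, which we use as $\eta$. Then $G$ is found by matching moments, and

$$D(\theta,w,\eta)-D(\theta,w,G)=\sum_jw_j\mathrm{KL}_j(G,\eta).$$

This is convex in $\eta$ with a positive definite Hessian, which gives (R1) outside the null.

The shared moments under $G$ are $w$-averages of $K$ vectors. In the order of the table, these are the variances, the covariance matrices, the pairs $(\mu_j,\sigma^2+\mu_j^2)$, and the cell probabilities. Varying the parameters of all groups together shows that $\partial G/\partial\theta$ has rank $d_0$. The rank $\rho$ is the dimension of the affine hull of the $K$ vectors, and the table gives its generic value.

| Null hypothesis | $d-d_0$ | $\rho$ | $d$ |
|---|---|---|---|
| Equal normal variances, free means | $K-1$ | $1$ | $2K$ |
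| Equal $p\times p$ normal covariance matrices, free means; $m=p(p+1)/2$ | $(K-1)m$ | $\min(K-1,m)$ | $K(p+m)$ |
| Equal normal means, common unknown variance | $K-1$ | $\min(K-1,2)$ | $K+1$ |
| Equal multinomials with $m+1$ cells | $(K-1)m$ | $\min(K-1,m)$ | $Km$ |

Schwarz's penalty is too small in all four problems. Universal inference has the optimal coefficient exactly when $\rho=d_0$, as in ANOVA with $K\ge3$. For the two-sample $t$-test, $d^*=2$ lies strictly between $d-d_0=1$ and $d=3$.

### 5.2 A Design-Proof Statistic for Variances

For variances, the one-sample Bayes factor (2) provides an explicit solution. If $n_j\ge2$, let $k_j=\lfloor\log_2n_j\rfloor$ and

$$M_j(\sigma)=\frac{\sqrt2}{\pi\,k_j(k_j+1)}\,\mathrm{BF}^{[1]}_j(\sigma;1,\tfrac12).$$

Otherwise let $M_j(\sigma)=0$. Define

$$E^*=\inf_{\sigma>0}\ \frac{\prod_{j=1}^K\{1+M_j(\sigma)\}-1}{2^K-1}.\tag{4}$$

Only the sample sizes and sample variances are needed. Each $M_j$ is a mixture of exponentials in $\sigma^{-2}$, so (4) is a one-dimensional convex minimization.

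Let $\bar s^2$ be the pooled variance, and let
$$\Lambda=\tfrac12\Big(\nu_+\log\bar s^2-\sum_j\nu_j\log s_j^2\Big)$$
be half of Bartlett's uncorrected statistic.

**Theorem 5.1 (Design-proof default).**

(a) The statistic $E^*$ is design-proof.

(b) If all $n_j\ge2$ and $\nu_+\ge2K$, then for every data set with positive sample variances,
$$\log E^*\ge\Lambda-\sum_j\Big\{\tfrac12\log\nu_j+2\log(1+k_j)+\big|\log(s_j^2/\bar s^2)\big|\Big\}-C.$$

(c) The statistic $E^*$ is labelling invariant, measurement invariant, information consistent, and model selection consistent. It is also limit consistent: if $n_K\to\infty$ and $s_K\to\sigma_K$ while the other groups stay fixed, then
$$E^*\to\frac{\prod_{j<K}\{1+M_j(\sigma_K)\}-1}{2^K-1}.\qquad\diamond$$

*Proof.* See Appendix D.

In the reference experiment, $\Lambda=R_n+O_P(1)$. Thus $E^*$ has penalty $\frac K2\log n+O(\log\log n)$, and Theorem 4.1 shows that the coefficient $K/2$ cannot be lowered. Unlike (1), $E^*$ is not predictively matched.

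## 6 Conclusion

An experimenter who controls the allocation can move the fitted values of parameters that the groups share. Each direction in which they can be moved costs $\frac12\log n$ in log evidence, for any method that must be valid without knowing the plan. The default Bayes factor for variances does not pay this cost, and its worst-case error is larger than $1/t$ by a factor $(\log t)^{1/2+o(1)}$.

These are worst-case frequentist statements. They do not affect the guarantee for invariant plans, and we have not determined how large the inflation is at conventional thresholds. The exact power of $\log\log t$ in Theorem 3.1 remains open, as does the exact exponent for $u<1/2$. The general theorem is local and excludes points at which the steering rank changes.

## Appendix A: The Reduced Likelihood

### A.1 Identities

Let $\psi(v)=e^v-1-v$. We use the inequalities
$$\psi(v)\ge|v|-1,\qquad \psi(v)\ge e^v/2-1,\qquad \psi(v)\ge v^2/3\ \text{ for }|v|\le1.$$

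For $\nu_j\ge1$, put $x_j=\log(S_j/\nu_j)$ and $\ell_j=\nu_j\psi(x_j)/2$. Define $\bar x$ and $\ell_0$ in the same way from $S_+$ and $\nu_+$. Substitution gives

$$H_j(y)=\exp\{\ell_j-\nu_j\psi(y+x_j)/2\},\qquad\Lambda=\sum_j\ell_j-\ell_0.\tag{5}$$

By Stirling's formula, $\int e^{-\nu\psi(v)/2}dv\asymp\nu^{-1/2}$ for $\nu\ge1$. Applying this to the pooled data gives

$$I_0\asymp e^{\ell_0}\nu_+^{-1/2}.\tag{6}$$

### A.2 Removing the Means

The function $H_j(y)$ is not a martingale in the filtration of the raw observations. The next lemma dominates it by one on each dyadic block. Mixing over such blocks follows the method of Robbins and Siegmund (1970).

**Lemma A.1.** Let a group have $\mathcal N(\mu,\sigma^2)$ observations, where $\sigma$ is the reference value. For $m\ge1$ and $y\in\mathbb R$, there is a nonnegative martingale $Z_n^{m,y}$ in the filtration of these observations, starting at one, such that
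$$H(y)\le\{2(1+e^{-y})\}^{1/2}Z_n^{m,y}\qquad\text{for }m\le n\le2m.$$

*Proof.* Standardize so that $\mu=0$ and $\sigma=1$. Let $Z_n^{m,y}$ be the likelihood ratio of the model in which $\xi\sim\mathcal N(0,1/m)$ and the observations are $\mathcal N(\xi,e^{-y})$. In that model $\sqrt n\bar X$ has variance $v=e^{-y}+n/m$ and is independent of the residuals. Therefore
$$Z_n^{m,y}=H(y)\,v^{-1/2}\exp\{n\bar X^2(1-1/v)/2\}.$$
For $m\le n\le2m$, we have $1\le v\le2(1+e^{-y})$. ∎

A product of nonnegative martingales, one for each group, is a martingale under any plan, because each step updates only one factor. We use this fact together with Ville's inequality: a nonnegative martingale starting at one reaches $t$ with probability at most $1/t$.

## Appendix B: Worst-Case Error of the Default Bayes Factor

By invariance, we take the null distribution $\mathbb P$ to have all means zero and variance one, and we set $\sigma=1$. Write $L=\log t$.

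### B.1 Proof of Theorem 3.1(a)

Take one observation from every group. By the Helmert transformation, each later observation from group $j$ adds $z^2$ to $S_j$, where the $z$ are independent $\mathcal N(0,\sigma_j^2)$. After $n$ further steps, let $\Delta_n=S_1+S_2-n$. Sample group 1 if $\Delta_n>0$ and group 2 otherwise.

Let $\mathbb Q$ be the law of the $z$ when $(y_1,y_2)$ is uniform on $[1,2]\times[-2,-1]$ and $\sigma_j^2=e^{-y_j}$. Its density with respect to $\mathbb P$ after $n$ steps is $M_n$, the average of $H_1(y_1)H_2(y_2)$ over this square.

**Lemma B.1.** We have $\mathbb Q(|\Delta_n|\le\sqrt n\text{ for all }n\ge n_0)\to1$ as $n_0\to\infty$. Moreover, for all large $T$,
$$\mathbb P\big(M_n\ge T\text{ and }|\Delta_n|\le\sqrt n\text{ for some }n\ge c\log T\big)\ge c/T.$$

*Proof.* Condition on $(y_1,y_2)$, and let $X=z^2-1$ be the next increment of $\Delta_n$.

- If $\Delta_n>0$, then $X$ has mean at most $e^{-1}-1$, and $|\Delta_n+X|\le\max(\Delta_n+X,1)$.
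- If $\Delta_n\le0$, then $X$ has mean at least $e-1$, and $|\Delta_n+X|\le\max(|\Delta_n|-X,X)$.

Hence there are $\lambda>0$ and $r<1$, uniform over the square, such that
$$\mathbb E_{\mathbb Q}\big[e^{\lambda|\Delta_{n+1}|}\mid\text{past}\big]\le re^{\lambda|\Delta_n|}+C.$$
Thus $\sup_n\mathbb E_{\mathbb Q}e^{\lambda|\Delta_n|}<\infty$. Markov's inequality and a union bound give the first claim.

Let $\tau$ be the first $n$ with $M_n\ge T$. Some group is sampled infinitely often. The average of its $z^2$ tends to one under $\mathbb P$ and to a different limit under $\mathbb Q$. So the two laws are singular, $M_n\to\infty$ under $\mathbb Q$, and $\mathbb Q(\tau<\infty)=1$.

The ratio $M_n/M_{n-1}$ is a posterior average of $\exp\{y_j/2+(1-e^{y_j})z^2/2\}$. For group 1 it is at most $e$. For group 2 it is increasing in $z^2$, is at most one at zero, and has logarithmic derivative at most $1/2$. Therefore $\log M_n\le\sum_{i\le n}(1+z_i^2/2)$. This sum is increasing and has $\mathbb Q$-mean at most $5n$, so
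$$\mathbb Q(\tau\le\epsilon\log T)\le5\epsilon.$$

It remains to bound the overshoot. Given the past, a crossing through group 2 occurs exactly when $z^2\ge a$, for some $a>0$ determined by the past. In that case $M_\tau\le Te^{(z^2-a)/2}$. The form of the $\chi_1^2$ density gives
$$\mathbb Q(z^2\ge a+A\mid z^2\ge a,\ y_1,y_2,\ \text{past})\le e^{-A/(2e^2)}.$$
A crossing through group 1 has $M_\tau\le eT$. Hence $\mathbb Q(M_\tau>Te^{A/2})\le e^{-A/(2e^2)}$ for $A\ge2$.

For small $\epsilon$, large $C$ and large $T$, the event
$$F=\{\epsilon\log T\le\tau<\infty,\ |\Delta_\tau|\le\sqrt\tau,\ M_\tau\le CT\}$$
therefore has $\mathbb Q(F)\ge1/2$. Consequently, $\mathbb P(F)=\mathbb E_{\mathbb Q}[1_F/M_\tau]\ge1/(2CT)$. ∎

Only groups 1 and 2 enter (1), and the two-group prior is bounded below on the square. So $I_1\ge cM_n$. If $|\Delta_n|\le\sqrt n$ and $n\ge4$, then $\ell_0\le1$, and (6) gives
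$$\mathrm{BF}_{10}\ge c\sqrt n\,M_n.$$
Lemma B.1 with $T=Ct/\sqrt L$ proves the bound on $\alpha_u(t)$. Stopping instead at $n=N-K$ gives a null expectation of at least $c\sqrt n\,\mathbb Q(|\Delta_n|\le\sqrt n)\ge c\sqrt N$. ∎

### B.2 Proof of Theorem 3.2

Let $m=\lfloor L^{1/4}\rfloor$. First sample group 3 until the first $k\in[m,2m]$ at which $k\bar X_3^2\le1$, or until $k=2m$ if there is none. Let $F$ be the event that, at this time, $k\bar X_3^2\le1$ and $S_3\le C_1m^2$.

Let $\mathbb Q'$ draw $y$ uniformly from $[-\log m,1-\log m]$ and make the observations of group 3 independent $\mathcal N(0,e^{-y})$. Let $Z$ be its density with respect to $\mathbb P$ at the stopping time.

Under $\mathbb Q'$, the sums $Y_k=e^{y/2}\sum_{i\le k}X_{3i}$ form a standard Gaussian random walk, and $k\bar X_3^2\le Y_k^2$ for $k\ge m$. Consider the number of $k\in[m,2m]$ with $|Y_k|\le1$. Its mean is at least $c\sqrt m$. Its second moment is at most
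$$C\sum_{m\le k\le k'\le2m}m^{-1/2}(1+k'-k)^{-1/2}\le Cm.$$
By Cauchy–Schwarz, this number is positive with probability at least $c$. Also $\mathbb E_{\mathbb Q'}S_3\le2m^2$. Hence $\mathbb Q'(F)\ge c$ when $C_1$ is large.

Given $y$, the likelihood ratio of the raw observations is
$$\exp\{ky/2+(1-e^y)(S_3+k\bar X_3^2)/2\}=H_3(y)\,e^{y/2}\exp\{(1-e^y)k\bar X_3^2/2\}.$$
On $F$, it follows that $|\log Z|\le Cm^2$ and that the average of $H_3(y)$ is at least $c\sqrt m\,Z$.

Now run the plan of Appendix B.1 on groups 1 and 2. The three-group prior is at least $cm^{-u}$ on the product of the square and the interval for $y$. So on $F$,
$$I_1\ge cm^{1/2-u}ZM_n.$$
If also $n\ge cL$ and $|\Delta_n|\le\sqrt n$, then $|S_+-\nu_+|\le\sqrt n+Cm^2\le C\sqrt{\nu_+}$. Hence $\ell_0\le C$, and (6) gives
$$\mathrm{BF}_{10}\ge c\sqrt L\,m^{1/2-u}ZM_n.$$

Apply Lemma B.1 conditionally on group 3, with $T=Ct/(\sqrt L\,m^{1/2-u}Z)$. On $F$ we have $\log T\ge L/2$ for large $t$. Therefore
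$$\alpha_u(t)\ge\frac{c\sqrt L\,m^{1/2-u}}t\,\mathbb E_{\mathbb P}[Z1_F].$$
Since $\mathbb E_{\mathbb P}[Z1_F]=\mathbb Q'(F)\ge c$, the theorem follows. ∎

### B.3 Proof of Theorem 3.1(b)

Realize the plan on $K$ infinite sequences of potential observations. There are finitely many vectors $(\nu_1,\dots,\nu_K)$ with $\nu_+<K$. By Markov's inequality, they contribute at most $C/t$ to the crossing probability. From now on, assume $\nu_+\ge K$.

**Step 1: Reduction to one-sample integrals.** Let $f(y)=e^{y/2}$ for $y<0$ and $f(y)=e^{-y/(2K)}$ for $y\ge0$. Put $B_j=\int H_jf$. If $a\in[y_{\min},y_{\max}]$, then
$$\sum_j(y_{\max}-y_j)\ge(y_{\max}-a)+\sum_j\max(a-y_j,0).$$
Since $u\ge1/2$ and $\log f$ is $\frac12$-Lipschitz, this gives

$$g(\boldsymbol y)\le Ce^{-\frac12\sum_j(y_{\max}-y_j)}\le C\prod_jf(y_j-a)\le Ce^{K|a|/2}\prod_jf(y_j).\tag{7}$$

Along each line parallel to $(1,\dots,1)$, the prior $g$ is constant, and the integrand of $I_1$ gives $\sum_je^{y_j}S_j$ a $\chi^2_{\nu_+}$ distribution. Restricting this sum to $[\nu_+/2,2\nu_+]$ therefore retains at least a fraction $c$ of $I_1$.

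On the restricted set, $y_{\min}\le-\bar x+\log2$ and $y_{\max}\ge-\bar x-\log2$. So (7) applies with $|a|\le|\bar x|+\log2$. Because $\ell_0\ge K(|\bar x|-1)/2$, equation (6) yields

$$\mathrm{BF}_{10}\le C\sqrt{\nu_+}\prod_jB_j.\tag{8}$$

**Step 2: A martingale for each group.** Chernoff's bound gives $\mathbb P(\ell_j\ge z)\le2e^{-z}$ at each sample size. Thus, outside an event of probability $C/t$,

$$\ell_j\le L+2\log n_j\qquad\text{for all }j\text{ and all }n_j\ge2.\tag{9}$$

Assume (9) and drop the index $j$. Let $2^k\le n<2^{k+1}$ with $k\ge1$, so that $\nu\ge2^{k-1}$ and $\ell\le3(L+k)$. Put
$$\delta_k=14\sqrt{(L+k)2^{-k}}.$$
Call $k$ *large* if $\delta_k\le1$ and *small* otherwise.

If $k$ is large, then $\psi(x)\le\delta_k^2/12$, and hence $|x|\le\delta_k/2$. For $|y|>\delta_k$, equation (5) gives
$$\log H(y)\le3(L+k)-\tfrac{196}{48}(L+k)\le-k.$$
Hence $B\le\int_{Y_k}Hf+C2^{-k}$, where $Y_k=[-\delta_k,\delta_k]$.

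If $k$ is small, then $2^k\le CL$ and $\psi(x)\le CL$. So $x\le y_0-1$, where $y_0=\log(CL)$. The function $H$ is increasing up to $-x$. The integral of $Hf$ below $-y_0$ is therefore at most a constant times its integral over $[-y_0,1-y_0]$. Hence $B\le C\int_{Y_k}Hf$, where $Y_k=[-y_0,\infty)$.

In both cases, Lemma A.1 with $m=2^k$ gives $\int_{Y_k}Hf\le Ca_kZ^{(k)}$. Here $Z^{(k)}$ is a nonnegative martingale starting at one, and
$$a_k=\int_{Y_k}f(y)(1+e^{-y})^{1/2}dy\le\begin{cases}C\delta_k,&k\text{ large},\\ C\log L,&k\text{ small}.\end{cases}$$
The last bound is where the threshold $u=1/2$ matters.

Define the martingale $Z=\frac12+\frac12\sum_{k\ge1}Z^{(k)}/\{k(k+1)\}$. Let $\kappa(n)=k^2\delta_k$ for large $k$, and let $\kappa(n)=(\log L)^3$ for small $k$ and for $n\le1$. We have shown that

$$B_j\le C\kappa(n_j)Z_j.\tag{10}$$

Considering $2^k\le L^2$ and $2^k>L^2$ separately shows that $\kappa(n)\le C(\log L)^3$ for all $n$.

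**Step 3: Comparison of the group sizes.** Let $J$ be a group of largest size $n$, let $k=\lfloor\log_2n\rfloor$, and let $n'$ be the largest size among the other groups. We claim that, under (9),

$$\mathrm{BF}_{10}\le C\sqrt L\,(\log L)^{3K}\prod_jZ_j.\tag{11}$$

*Case 1: $n\le L^{16}$.* Here $\sqrt n\,\kappa(n)\le C\sqrt L(\log L)^3$, so (8) and (10) give (11).

*Case 2: $n>L^{16}$ and $n'\ge n^{1/4}$.* Both dyadic indices are large, and
$$\sqrt n\,\kappa(n)\kappa(n')\le Ck^4(L+k)n^{-1/8}\le C.$$
Again (8) and (10) give (11).

*Case 3: $n>L^{16}$ and $n'<n^{1/4}$.* For $j\ne J$ with $\nu_j\ge1$, we have $S_j\le2\nu_j+4\ell_j\le Cn^{1/4}$. Since $\delta_kn^{1/4}\le C$, it follows that $H_j(a)\ge c$ for all $j\ne J$ and $|a|\le\delta_k$. Using $|x_J|\le\delta_k/2$ and (5), we obtain
$$I_0\ge c\int_{|a|\le\delta_k}H_J(a)\,da\ge ce^{\ell_J}\nu_J^{-1/2}.$$
On the other hand, (7) with $a=y_J$ gives
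$$I_1\le C\prod_{j\ne J}B_j\int H_J(y)e^{K|y|/2}dy\le Ce^{\ell_J}\nu_J^{-1/2}\prod_{j\ne J}B_j.$$
The last step uses $|x_J|\le1$ and $\nu_J\psi(v)-K|v|\ge(\nu_J-K)\psi(v)-K$. Thus $\mathrm{BF}_{10}\le C\prod_{j\ne J}B_j$. Now (10) and $Z_J\ge1/2$ give (11).

Ville's inequality for $\prod_jZ_j$ completes the proof. ∎

## Appendix C: The Optimal Penalty

### C.1 Two Lemmas

Let $V^+=U^+\times W^+$ be a small box that contains $V$ in its interior. Call $h^n$ *typical* for $(\theta,w)$ if, for all $j$,
$$|n_j-w_jn|\le K\qquad\text{and}\qquad|\bar T_j-\mathbb E_\theta T_j|\le A/\sqrt n.$$

By Kolmogorov's maximal inequality, we can choose $A$ so that the following event has $\mathbb Q_N$-probability at least $1-\delta/2$ for all large $N$: the history is typical for every $n\in[N,bN]$, and the first-stage means are within $A/\sqrt N$ of their expectations. Constants below may depend on $A$.

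**Lemma C.1.** Let $(\theta,w)\in V$, let $\eta^*=G(\theta,w)$, and let $h^n$ be typical with $n$ large.

(a) For $\theta'\in U^+$, we have $\log(q_{\theta'}/q_\theta)\le C-cn|\theta'-\theta|^2$. This log ratio is at least $-C$ when $|\theta'-\theta|\le n^{-1/2}$.

(b) For every $\eta$, we have $\log(p_\eta/p_{\eta^*})\le C-cn\min\{1,|\eta-\eta^*|^2\}$. This log ratio is at least $-C$ when $|\eta-\eta^*|\le n^{-1/2}$.

*Proof.* In group $j$, the log likelihood ratio of natural parameters $\beta'$ against $\beta''$ is
$$n_j\big\{\mathrm{KL}_j(\theta,\beta'')-\mathrm{KL}_j(\theta,\beta')+(\beta'-\beta'')\cdot(\bar T_j-\mathbb E_\theta T_j)\big\}.$$
For (a), the immersion assumption gives $\sum_jn_j\mathrm{KL}_j(\theta,\theta')\asymp n|\theta'-\theta|^2$. The linear term is at most $C\sqrt n|\theta'-\theta|$ in absolute value.

For (b), let $\Delta=D(\theta,w,\eta)-D(\theta,w,\eta^*)$. The log ratio differs from $-n\Delta$ by at most
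$$K\sum_j|\mathrm{KL}_j(\theta,\eta)-\mathrm{KL}_j(\theta,\eta^*)|+A\sqrt n\sum_j|\gamma_j(\eta)-\gamma_j(\eta^*)|.$$
Within a small fixed distance of $\eta^*$, we have $\Delta\asymp|\eta-\eta^*|^2$, and this error is at most $C+C\sqrt n|\eta-\eta^*|$.

Elsewhere, (R1) gives $\Delta\ge c$, and so $\mathrm{KL}_j(\theta,\eta)\le C\Delta$. The divergence is convex in the natural parameter and has a strict interior minimum. It therefore grows at least linearly, which gives $|\gamma_j(\eta)|\le C\Delta$. The error is then at most $C\sqrt n\,\Delta\le n\Delta/2$. ∎

**Lemma C.2.** Let $F(s,z)$ be smooth, and let $\partial F/\partial s$ have rank at least $k$ at a point. On sufficiently small boxes around that point,
$$\mathrm{vol}\{s:|F(s,z)-v|\le r\}\le Cr^k\qquad\text{for all }z,\ v\text{ and }r>0.$$

*Proof.* The case $k=0$ is trivial. Otherwise choose a nonsingular $k\times k$ submatrix of $\partial F/\partial s$. Shrink the boxes until it varies by at most half its smallest singular value. With the other coordinates fixed, the selected components of $F$ then multiply distances in the selected coordinates by at least $c$. Fubini's theorem gives the bound. ∎

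### C.2 Proof of Theorem 4.1

Let $\tilde\theta\in U$ be a measurable minimizer of the distance between $(\mathbb E_\theta T_j)_j$ and the first-stage means. The mean map is an immersion, so $|\tilde\theta-\theta|\le C/\sqrt N$ on the event of Appendix C.1. For a large constant $B$, define
$$W_\eta=\{w\in W:|G(\tilde\theta,w)-\eta|\le B/\sqrt N\}.$$
By Lemma C.2, there is a constant $c_1>0$ such that $c_1N^{\rho/2}\mathrm{vol}(W_\eta)\le1$ for all $\eta$ and all first-stage data.

Let $O$ be a compact neighborhood of $G(V)$ in the null parameter space. Put
$$m_1(h^n)=\frac1{\mathrm{vol}(U)}\int_Uq_\theta(h^n)\,d\theta,\qquad m_0(h^n,w)=\frac{c_1N^{\rho/2}}{\mathrm{vol}(O)}\int_Op_\eta(h^n)\,1\{w\in W_\eta\}\,d\eta.$$
Fix $\lambda>0$. Let $\tau$ be the first $n\in[N,bN]$ at which $E\,m_0\ge\lambda m_1$, and let $F$ be the event that there is such an $n$.

For each $\eta\in O$, consider the following plan.

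1. Run the first stage, which is the same for all schedules.
2. Draw $w$ from the subprobability density $c_1N^{\rho/2}1\{w\in W_\eta\}$. With the remaining probability, take $w=w_0$.
3. Follow the schedule for $w$. Stop at $\tau$, or at $\lfloor bN\rfloor$ if $F$ does not occur.

When $b=1$, this plan has $N$ observations and one interim look.

Apply the validity of $E$ to this plan and the null parameter $\eta$. Drop the nonnegative contribution from the remaining probability in step 2, and average over $\eta\in O$. This gives
$$\int_W\sum_{N\le n\le bN}\int1\{\tau=n\}\,E(h^n)\,m_0(h^n,w)\,dh^n\,dw\le1,$$
where the inner integral is over the outcomes under the schedule for $w$. Under $\mathbb Q_N$, the density of $(w,h^n)$ is $m_1/\mathrm{vol}(W)$. By the definition of $\tau$,
$$\mathbb Q_N(F)\le\frac1{\lambda\,\mathrm{vol}(W)}.$$
Choose $\lambda$ so that this is at most $\delta/2$.

Now work outside $F$ and on the event of Appendix C.1. Lemma C.1(a) gives $m_1\le Cn^{-d/2}q_\theta$. If $B$ is large enough, every $\eta$ within $n^{-1/2}$ of $\eta^*=G(\theta,w)$ satisfies $w\in W_\eta$. Lemma C.1(b) then gives
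$$m_0\ge cN^{\rho/2}n^{-d_0/2}p_{\eta^*}.$$
Therefore, for all $n\in[N,bN]$,
$$E(h^n)<\lambda m_1/m_0\le Cn^{-(d-d_0+\rho)/2}e^{R_n}.$$
None of the constants depends on $E$. ∎

### C.3 Proof of Theorem 4.2

**The alternatives that can be steered to $\eta$.** Put $k=d_0-\rho$, so that $d^*=d-k$. Define
$$U_\eta(r)=\{\theta\in U^+:|G(\theta,w)-\eta|\le r\text{ for some }w\in W^+\}.$$
We claim that, for $V^+$ small enough,

$$\mathrm{vol}\,U_\eta(r)\le C_0r^k\qquad\text{for all }\eta\text{ and }r>0.\tag{12}$$

This is trivial if $k=0$. Otherwise, note that $(\theta,w)\mapsto(\theta,G(\theta,w))$ has constant rank $d+\rho$. By the constant rank theorem, there is locally a smooth map $\Phi(\theta,\eta)\in\mathbb R^k$, with derivative of rank $k$, such that $\Phi(\theta,G(\theta,w))=0$.

Differentiating gives $\Phi_\theta=-\Phi_\eta G_\theta$. Hence $\Phi_\eta$ has rank $k$. Since $G_\theta$ is onto by (R2), $\Phi_\theta$ also has rank $k$. For small $r$, every $\theta\in U_\eta(r)$ satisfies $|\Phi(\theta,\eta)|\le Cr$, so Lemma C.2 proves (12). For $r$ bounded away from zero, (12) follows by enlarging $C_0$. We also take $C_0\ge\mathrm{vol}(U^+)$.

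**Construction.** Let $U_{\eta,0}=U^+$, and let $U_{\eta,i}=U_\eta(2^{-i})$ for $i\ge1$. For nonnegative weights with $\sum_i\omega_i\le1$, define
$$M_\eta=\sum_{i\ge0}\omega_i\frac{2^{ik}}{C_0}\int_{U_{\eta,i}}\frac{q_{\theta'}}{p_\eta}\,d\theta'.$$
By (12), under $\eta$ and any plan this is a nonnegative martingale starting at or below one.

Let $E$ be the infimum of $M_\eta$ over a countable dense set of null parameters. Optional stopping proves validity at each parameter in this set. Validity at every other parameter follows from Fatou's lemma, because $p_\eta(h^n)$ is continuous in $\eta$ and the plan's selection probabilities are the same for all $\eta$. Thus $E$ is design-proof.

**Growth.** Let $h^n$ be typical for $(\theta,w)\in V$, with $n\in[N,bN]$. Fix any $\eta$. Put
$$s=\min\{1,|\eta-\eta^*|\},\qquad r=s+C_1N^{-1/2},$$
where $C_1\ge1$ exceeds the Lipschitz constant of $G$.

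If $r\le1/2$, choose $i\ge1$ with $r\le2^{-i}<2r$. Otherwise take $i=0$. In both cases $2^i\asymp1/r$ and $2^i\le\sqrt N$. Moreover, $U_{\eta,i}$ contains the ball of radius $n^{-1/2}$ around $\theta$. Lemma C.1 and the bound $r\le Cn^{-1/2}(1+\sqrt n\,s)$ give
$$M_\eta\ge c\,\omega_i\,r^{-k}n^{-d/2}e^{R_n+cns^2}\ge c\,\omega_i\,n^{-d^*/2}e^{R_n}\,\frac{e^{cns^2}}{(1+\sqrt n\,s)^k}.$$

For $E^{(N)}$, take $\omega_i=2^i/(2\sqrt N)$ when $2^i\le\sqrt N$, and zero otherwise. Then $\omega_i\ge c/(1+\sqrt n\,s)$. The exponential factor dominates every power of $1+\sqrt n\,s$, so $M_\eta\ge cn^{-d^*/2}e^{R_n}$ uniformly in $\eta$.

For $E$, take $\omega_i=1/\{(i+1)(i+2)\}$, which is at least $c/(\log n)^2$ for the selected $i$. Finally, cover the regular points by the interiors of countably many boxes $V$, and average the corresponding statistics with positive weights. On each box this changes only the constant. ∎

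### C.4 Proof of Corollary 4.4

Given $(\theta,w)$, the increments of $R_n$ are independent, with uniformly bounded means and variances. For $n\ge N$, its mean is $nD(\theta,w,G)+O(1)$, and $D(\theta,w,G)\ge c$ on $V$. We can therefore choose $c_0$ small and $b$ large so that, with probability tending to one,
$$\max_{n\le N}R_n\le L/2\qquad\text{and}\qquad R_{\lfloor bN\rfloor}\ge2L.$$
On this event, both passage times in the statement lie in $[N,bN]$ for small $\alpha$.

Let $\tau'$ be the rejection time of a level-$\alpha$ test. A change of measure to $G(\theta,w)$ gives
$$\mathbb Q_N(\tau'\le N,\ R_{\tau'}\le L/2)\le\alpha e^{L/2}\to0.$$
The statistic $1\{\tau'\le n\}/\alpha$ is design-proof. By Theorem 4.1, outside an event of probability $\delta/2$, a rejection at $\tau'\in[N,bN]$ implies
$$R_{\tau'}\ge L+\tfrac{d^*}2\log N-C.$$
A rejection after $bN$ is later than the stated passage time. This proves (a). For (b), reject as soon as $E^{(N)}\ge1/\alpha$, and apply Theorem 4.2 with $\delta/2$. ∎

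## Appendix D: Proof of Theorem 5.1

**(a)** Let $\sigma$ be the true common standard deviation. We have
$$g_{1/2,1/2}(y)\{2(1+e^{-y})\}^{-1/2}=\frac{\sqrt2}\pi\,g_{1,1/2}(y).$$
Lemma A.1 therefore gives, at every sample size,
$$M_j(\sigma)\le\sum_{k\ge1}\frac1{k(k+1)}\int Z_{j,n_j}^{2^k,y}\,g_{1/2,1/2}(y)\,dy.$$
The right side is a nonnegative martingale starting at one. The fraction in (4) is the average of the $2^K-1$ products of the $M_j$ over nonempty sets of groups. So $E^*$ is bounded by a nonnegative martingale that starts at one, under any plan.

**(b)** The density $g_{1,1/2}$ is bounded above, and $g_{1,1/2}(y)\ge ce^{-|y|}$. Use (5), and for the lower bound integrate only over $|y+x_j|\le\nu_j^{-1/2}$. This gives

$$c\,\nu_j^{-1/2}e^{\ell_j-|x_j|}\le\mathrm{BF}^{[1]}_j(\sigma;1,\tfrac12)\le C\nu_j^{-1/2}e^{\ell_j}.\tag{13}$$

In (4), keep only the product over all $K$ groups. For every $\sigma$,
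$$\sum_j(\ell_j-|x_j|)\ge\Lambda-\sum_j|x_j-\bar x|+\ell_0-K|\bar x|.$$
Since $\nu_+\ge2K$, we have $\ell_0\ge K(|\bar x|-1)$. Finally, $x_j-\bar x=\log(s_j^2/\bar s^2)$, which proves (b).

**(c)** *Invariance.* Definition (4) is unchanged by relabelling the groups, shifting each group, or rescaling all the data.

*Information consistency.* Fix the sample sizes, with $n_j,n_k\ge2$, and let $S_j/S_k=r^2\to\infty$. For each $\sigma$, either $S_j\ge r$ or $S_k\le1/r$. As $S_j\to\infty$, (13) gives $M_j\to\infty$. As $S_k\to0$, Fatou's lemma gives $M_k\to\infty$, because $\int e^{\nu_ky/2}g_{1,1/2}(y)\,dy=\infty$ for $\nu_k\ge1$. Since $E^*\ge\inf_\sigma(M_j+M_k)/(2^K-1)$, it follows that $E^*\to\infty$.

*Model selection consistency.* Let the sample sizes grow in fixed positive proportions. Under the null, $\ell_j=O_P(1)$ at the true $\sigma$, so (13) gives $E^*\to0$ in probability. Under the alternative, $\Lambda$ grows linearly, so (b) gives $E^*\to\infty$ in probability.

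*Limit consistency.* At $\sigma=s_K$ we have $\ell_K=0$, and (13) gives $M_K\to0$. Hence the limit superior of $E^*$ is at most the stated value. Outside any fixed neighborhood of $\sigma_K$, the lower bound in (13) shows that $M_K\to\infty$ uniformly in $\sigma$. Inside the neighborhood, use $M_K\ge0$ and the continuity of the other $M_j$. Shrinking the neighborhood gives the matching limit inferior. ∎
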